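# Optimal Memory-aware Scheduling at the Scale of the Fully Fused Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusing an isolated sub-graph into one node makes memory-aware scheduling cheaper, but it can raise the peak footprint. Exact schedulers therefore fuse only sub-graphs that pass a safety test. We ask whether the sub-graphs that fail the test really make scheduling harder, and show that up to a polynomial they do not. Suppose isolated sub-graphs are fused recursively with no test, and the final graph and each fused piece have at most $N$ execution states. We compute an optimal schedule of the *original* graph, of size $n$, in $N^3\,\mathrm{poly}(n)$ time. This holds for arbitrary topologies, tensor sizes and shared tensors. We also prove that no polynomial-time graph simplification can substantially compress such instances unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, and that each of the three conditions defining isolation is needed.

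## I. Introduction

The order in which a neural network executes its operators determines how much memory inference needs. Finding the best order is NP-hard. The search is especially large for multi-scale networks such as HRNet [5], in which several long branches are in progress at once.

Zhong et al. [1] reduce the search by fusing *isolated sub-graphs*, which have one private input tensor and one output tensor. Fusion forbids pausing inside a sub-graph, so they apply it only under conditions on the footprint. Jin et al. [4] show that any suitably isolated sub-graph can instead be replaced by a path. However, a scheduler must still track its position on each path. With $w$ concurrent paths, dynamic programming (DP) over execution states [2] can take $n^{\Theta(w)}$ time. To our knowledge, exact algorithms that avoid this cost for arbitrary tensor sizes are known only for special topologies, such as series-parallel graphs.

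In this paper, we ask whether a scheduler can have both the small search space of fusing every isolated sub-graph and the optimal footprint of fusing none. We show that it can, if the search space is cubed. Our contributions are as follows:

- **Junction-based scheduling.** We give an exact DP that stores no position inside any isolated sub-graph (Theorem IV.1). Applied iteratively, it runs in $N^3\,\mathrm{poly}(n)$ time (Theorem IV.3).
- **Tractable families.** Scheduling is fixed-parameter tractable in the number of branches of an HRNet-style network, and in the number of forking and joining operators of any network. Minimizing maximum cumulative cost is fixed-parameter tractable in modular width (Corollary V.1).
- **Limit of graph optimization.** A graph that fuses to $k$ nodes cannot in general be compressed to $k^{O(1)}n^{1-\varepsilon}$ bits, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem V.2).
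- **Necessity of isolation.** If any one isolation condition is dropped, scheduling is NP-hard with only two operators outside the sub-graphs (Theorem V.3).

The results are theoretical, and we report no experiments.

## II. Preliminaries

**Definition 1 (Computation Graph).** A computation graph is a DAG $G=(V,E)$ of operators. Each operator $v$ reads at least one tensor, writes at least one, and needs extra memory $ES_v\ge0$ while it runs. A tensor $x$ has a size $size(x)\ge0$ and a consumer set $use(x)$. It is a graph input or has one producer, and edges go from producers to consumers.

Graph outputs are never freed. Every other tensor has a consumer and is freed after its last consumer. We write $n$ for the number of operators and tensors.

A *schedule* is a topological order. A *state* is a set of nodes that contains the ancestors of each of its members.

**Definition 2 (Memory Footprint).** Let $t_0$ be the total size of the graph inputs, $c_v$ the total size written by $v$, and $a_v=c_v+ES_v$. For any $X\subseteq V$, put

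$$\Delta(X)=\sum_{v\in X}c_v-\sum_{x:\ use(x)\subseteq X}size(x),\tag{1}$$

where the second sum omits graph outputs. The *transient footprint* after $X$ is $t_0+\Delta(X)$. The *stable footprint* of running $v$ next is $t_0+\Delta(X)+a_v$.

To cover fused graphs, we define an *instance* to be any partial order with numbers $t_0$, $c_v$ and $a_v\ge\max(0,c_v)$, together with a list of tensors having nonnegative sizes and nonempty consumer sets. Here $c_v$ may be negative. Footprints are given by the same formulas. A node in no consumer set is a *hyper-node*.

The indicator of $use(x)\subseteq X$ is supermodular in $X$, so $\Delta$ is submodular:

$$\Delta(X\cup Y)+\Delta(X\cap Y)\le\Delta(X)+\Delta(Y).$$

**Definition 3 (Isolated Sub-graph and Module).** Following [1], a set $U$ of operators is *isolated* if:

- (I1) exactly one tensor read in $U$ is not produced in $U$;
- (I2) exactly one tensor produced in $U$ is read outside $U$ or is a graph output;
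- (I3) every tensor entering $U$ has all its consumers in $U$.

A set $U$ in an instance is a *module* if two conditions hold. Each outside node is an ancestor of all of $U$, a descendant of all of $U$, or incomparable to all of $U$. Each consumer set is contained in $U$ or disjoint from it.

For a module, $\Delta(X)=\Delta(X\cap U)+\Delta(X\setminus U)$. An isolated sub-graph is a module, because each of its sources reads its input tensor and its only sink is the producer of its output tensor.

**Definition 4 (Hierarchy).** A hierarchy is a family of modules that contains $V$ and in which any two members are nested or disjoint. The *children* of a member $U$ are the maximal members strictly inside it. The nodes of $U$ in no child form its *junction set* $J_U$.

The hierarchy is *proper* if every member $U$ satisfies one of the following:

- (a) $J_U=\emptyset$ and the children are totally ordered;
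- (b) whenever one child precedes another, a junction of $U$ lies between them.

We write $N$ for the largest number of states of any $J_U$, ordered by ancestry.

Every state of $J_U$ extends to a state of the graph obtained from $U$ by fusing each child. Thus $N$ is at most the largest state count among these fully fused graphs.

A hierarchy of isolated sub-graphs can be made proper without changing $N$. An edge between two children means that the output of one is the private input of the other, so such edges link the children into disjoint paths. The union of each path is isolated, and we add it as a member of type (a). Any remaining path between children passes through a junction.

**Problem (Memory-aware Scheduling).** Find a schedule that minimizes the *peak*, that is, the largest stable footprint.

## III. Runtime Bottleneck after Safe Fusion

Network $A$ consists of two parallel chains of three operators. Each has tensor sizes $10,1,1,10$, and its middle operator has extra size $18$. Running both first operators, then both middle ones, then both last ones gives peak $21$. Fusing the two chains gives peak $30$.

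Network $B$ contains $w$ concurrent chains. Each has tensor sizes $\ell,\ell-1,\dots,0$ and strictly increasing stable footprints. No piece of such a chain with two or more operators meets the fusion conditions of [1]. Linearization [4] leaves it unchanged, since it is already a path. The chains have $(\ell+1)^w$ joint states, whereas their fused versions have $2^w$. If they begin and end at different junctions, series-parallel merging does not apply in general.

These examples lead to two observations:

- An optimal schedule may have to pause inside an isolated sub-graph, and the best pause depends on the rest of the network.
- A fast exact scheduler must determine these pauses without enumerating them. We show that one moment of an optimal schedule has all its pauses determined by the junctions executed so far. We split the schedule at that moment and recurse.

## IV. Junction-based Network Scheduling

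We first schedule instances whose sub-graphs are chains of a normal form. We then bring any module into that form, and finally combine the two steps.

### A. DP Formulation

#### 1) Variable definition

Label each hyper-node *falling* if $c_v<0$ and *rising* if $c_v>0$. Either label may be used if $c_v=0$. Its *height* is $h_v=a_v-\max(0,c_v)$. Its stable footprint is therefore $h_v$ plus the larger of the transient footprints just before and after it.

**Definition 5 (Branched Instance).** A chain of hyper-nodes is *normal* if it consists of falling nodes of nondecreasing height followed by rising nodes of nonincreasing height. An instance is *branched* if its nodes are partitioned into a junction set $J$ and *branches*, such that:

- every branch is a module and a normal chain;
- whenever one branch precedes another, a junction lies between them.

Add a first and a last junction with $a=c=0$. This adds two junction states and does not change the optimum.

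At a state $K$ of $J$, a branch is *opened* if $K$ contains all its junction ancestors, and *closed* if $K$ contains one of its junction descendants. Both properties persist as $K$ grows, and closed implies opened. A branch is *active* if it is opened and not closed.

An ordering of all nodes is a schedule exactly when the junctions are topologically sorted, every branch node runs while its branch is active, and each branch runs in chain order.

Number the branch nodes $1,\dots,m$ by nondecreasing height. Break ties so that, within a branch, the numbers increase along the falling part and decrease along the rising part. A branch node is *due* at $K$ if it is falling and its branch is opened, or rising and its branch is closed. Table I lists the remaining notation.

**Table I. Notation for the DP.**

| Symbol | Meaning |
|---|---|
| $I\subseteq K\subseteq L$ | states of $J$ |
| $D_i(K)$ | branch nodes among $1,\dots,i$ that are due at $K$ |
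| $b_i(K)$ | $t_0+\Delta(K\cup D_i(K))$ |
| $F_i(I,L)$ | least peak of an $(i,I,L)$-run |

An *$(i,I,L)$-run* is an ordering of $(L\setminus I)\cup(D_i(L)\setminus D_i(I))$ in which the junctions are topologically sorted and each branch node runs while its branch is active. Its footprints are computed from (1) as if $I\cup D_i(I)$ had already been executed. A run need not respect chain order. The empty run has peak $-\infty$, and a minimum over no candidates is $+\infty$.

#### 2) Recurrence

For $i=0$ only junctions occur. Hence $F_0(I,I)=-\infty$, and for $I\subsetneq L$,

$$F_0(I,L)=\min_v\max\{F_0(I,L\setminus\{v\}),\ b_0(L\setminus\{v\})+a_v\},$$

where $v$ ranges over the maximal nodes of $L$ outside $I$.

For $i\ge1$ there are three cases. If $i$ is not due at $L$, then $F_i(I,L)=F_{i-1}(I,L)$. If $i$ is due at $I$, then $F_i(I,L)=F_{i-1}(I,L)+c_i$. Otherwise,

$$F_i(I,L)=\min_K\max\{F_{i-1}(I,K),\ b_{i-1}(K)+a_i,\ F_{i-1}(K,L)+c_i\},\tag{2}$$

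where $K$ ranges over the states between $I$ and $L$ at which the branch of $i$ is active.

**Theorem IV.1.** The recurrence is correct, and unfolding it from $F_m(\emptyset,J)$ gives an optimal schedule of the branched instance. If $J$ has $N$ states, this takes $\min(N^3,4^{|J|})\,\mathrm{poly}(n)$ time.

**Proof.** In the first two cases, the $(i,I,L)$-runs are exactly the $(i-1,I,L)$-runs, with footprints shifted by $0$ or $c_i$.

In the third case, concatenate an $(i-1,I,K)$-run, node $i$, and an $(i-1,K,L)$-run. This is an $(i,I,L)$-run, which proves "$\le$" in (2).

For "$\ge$", take an optimal $(i,I,L)$-run, and let $K$ be the junction state at which it executes $i$. Let $t^-$ and $t^+$ be the transient footprints just before and after $i$. The stable footprint of $i$ is $\max(t^-,t^+)+h_i$. Call a branch node $j<i$ of the run *misplaced* in either of the following cases.

- *Node $j$ runs after $i$ and is due at $K$.* Its branch is not closed at $K$, because $j$ runs later. So $j$ is falling and its branch is active at $K$. Move $j$ to just before $i$. The footprints of the nodes it passes change by $c_j\le0$. Its own footprint becomes $t^-+h_j\le t^-+h_i$.
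- *Node $j$ runs before $i$ and is not due at $K$.* Its branch is opened at $K$, because $j$ has already run. So $j$ is rising and its branch is active at $K$. Move $j$ to just after $i$. The footprints of the nodes it passes change by $-c_j\le0$. Its own footprint becomes $t^++h_j\le t^++h_i$.

Each move gives a run with no larger peak and one fewer misplaced node. When none remains, the branch nodes before $i$ are exactly $D_{i-1}(K)\setminus D_{i-1}(I)$. The run is then a concatenation of the above form, which proves (2).

No node is due at $\emptyset$, and every branch node is due at $J$. Every schedule is therefore an $(m,\emptyset,J)$-run, so $F_m(\emptyset,J)$ is at most the optimum. It remains to show that the unfolded run respects chain order.

Let $j$ precede $j'$ in a branch. Consider the application of (2) that separates them, with its node $i$ and state $K$.

- If $i=j'$, then $j<j'$, so $j$ is falling by the numbering. The branch is active at $K$, so $j$ is due and runs before $j'$.
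- If $i=j$, then $j'<j$, so $j'$ is rising. It is not due at $K$ and runs after $j$.
- Otherwise exactly one of the two is due at $K$. Whenever $j'$ is due, so is $j$. Hence $j$ is the one placed first.

For each $i$, the recurrence examines only nested triples $I\subseteq K\subseteq L$. There are $O(\min(N^3,4^{|J|}))$ of these. ∎

### B. Sub-graph Segmentation with Optimality Guarantee

We next replace a module by a normal chain. The construction is the dominant-schedule procedure of Jin et al. [4], cut into segments as in [6], [7]. We claim no novelty for it, but prove the form we need, with shared tensors and ordered heights.

Within a module $U$, running $v$ after a state $X\subseteq U$ is a *step* of *value* $val(X,v)=\Delta(X)+a_v$. The peak of a sequence of steps is its largest value. For states $A\subseteq A'$ of $U$, we use two queries:

- (Q1) find an order of least peak leading from $A$ to $A'$;
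- (Q2) find a state between $A$ and $A'$ that minimizes $\Delta$.

**Theorem IV.2.** With $O(|U|)$ queries, one can find a schedule of $U$ cut into nonempty segments, and a normal chain with one hyper-node per segment, such that:

1. replacing $U$ by the chain does not increase the optimum of the instance;
2. expanding the hyper-nodes into their segments does not increase the peak of any schedule.

In the replacement, the chain inherits the ancestors and descendants of $U$, and the tensors consumed in $U$ are removed from the list.

**Proof.** For a step $(X,v)$ and a state $Y$, submodularity gives

$$val(X\cup Y,v)\le val(X,v)+\Delta(Y)-\Delta(X\cap Y)\quad\text{if }v\notin Y,\tag{3}$$

$$val(X\cap Y,v)\le val(X,v)+\Delta(Y)-\Delta(X\cup Y)\quad\text{if }v\in Y.\tag{4}$$

*Falling part.* Let $Z$ minimize $\Delta$ over all states of $U$. We construct states $Z=Y_r\supsetneq\dots\supsetneq Y_0=\emptyset$, assigning the indices once $\emptyset$ is reached.

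Given $Y_i\ne\emptyset$, let $\alpha_i$ be an optimal order from $\emptyset$ to $Y_i$, with peak $p_i$. Let $X_i$ be its state just before its last step of value $p_i$. Let $Y_{i-1}$ minimize $\Delta$ among the states contained in $X_i$. Segment $i$ is $\alpha_i$ with the nodes of $Y_{i-1}$ deleted. Its hyper-node has

$$c=\Delta(Y_i)-\Delta(Y_{i-1}),\qquad a=p_i-\Delta(Y_{i-1}).$$

Each $Y_i$ minimizes $\Delta$ among its sub-states. Hence $c\le0$, and by (3) segment $i$, started at $Y_{i-1}$, has peak at most $p_i$. In particular $a\ge0$.

For $i\ge2$, restrict the part of $\alpha_i$ leading to $X_i$ to the nodes of $Y_{i-1}$. By (4) no value rises, so $p_{i-1}\le p_i$. The heights are therefore nondecreasing. Similarly, restricting any schedule of $U$ to $Z$ raises no value. So every schedule of $U$ has, for each $i\ge1$, a step of value at least $p_i$.

*Claim.* Every state reachable from $\emptyset$ by steps of value below $p_i$ has $\Delta\ge\Delta(Y_{i-1})$.

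Among these reachable states, choose $W$ with least $\Delta$, and then with fewest nodes. By (4), any minimizer of $\Delta$ among the sub-states of $W$ is also reachable. Hence every proper sub-state of $W$ has strictly larger $\Delta$. This implies:

$(*)$ If $W\subseteq X$ and $Y$ minimizes $\Delta$ among the sub-states of $X$, then $W\subseteq Y$.

Indeed, otherwise $\Delta(W\cap Y)>\Delta(W)$, and submodularity gives $\Delta(W\cup Y)<\Delta(Y)$.

By $(*)$ with $X=U$, we have $W\subseteq Y_r$. Suppose $W\subseteq Y_l$ for some $l\ge i$, but $W\not\subseteq X_l$. Reach $W$ with values below $p_i\le p_l$, and then run the remaining nodes of $\alpha_l$ in order. By (3), no value of $\alpha_l$ rises, and every step starting from a sub-state of $X_l$ becomes strictly cheaper. These include all steps of value $p_l$, which contradicts the optimality of $\alpha_l$.

So $W\subseteq X_l$, and $(*)$ gives $W\subseteq Y_{l-1}$. By induction $W\subseteq Y_{i-1}$, and the claim follows.

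*Rising part.* Replacing $X$ by $X\cup\{v\}$ changes neither $X\cap Y$ in (3) nor $X\cup Y$ in (4). Reversing time and complementing states therefore exchanges (3) and (4), and preserves submodularity.

The mirrored construction gives states $Z=Y'_{r'}\subsetneq\dots\subsetneq Y'_0=U$ and bounds $p'_1\le\dots\le p'_{r'}$. The segment from $Y'_i$ to $Y'_{i-1}$ has peak at most $p'_i$. Its hyper-node has $c=\Delta(Y'_{i-1})-\Delta(Y'_i)\ge0$ and $a=p'_i-\Delta(Y'_i)$. The heights $p'_i-\Delta(Y'_{i-1})$ are nonincreasing in execution order. Thus the whole chain is normal, and the bounds on the segments prove statement 2.

*Replacement.* Take a schedule $\sigma$ of the instance and delete $U$. Call a gap of the remaining sequence a *slot* if it follows all ancestors of $U$ and precedes all its descendants. The *load* of a slot is $t_0$ plus $\Delta$ of the outside nodes before it. Let $\theta$ be a slot of least load.

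Put falling hyper-node $i$ in the slot where $\sigma$ first takes a step in $U$ of value at least $p_i$, or in $\theta$ if that is earlier. Put rising hyper-node $i$ in the slot of the last step of value at least $p'_i$, or in $\theta$ if that is later. These positions are consistent with chain order.

The footprint of falling hyper-node $i$ is $p_i$ plus the load of its slot. This is at most the footprint in $\sigma$ of the step that defined its position.

Now consider an outside node before $\theta$. If all falling hyper-nodes precede it, the chain contributes $\Delta(Z)$, the least possible contribution of $U$. Otherwise, let $i$ be the first falling hyper-node after it. The chain contributes $\Delta(Y_{i-1})$. In $\sigma$, all earlier steps in $U$ had value below $p_i$, so by the claim $U$ contributed at least as much.

Rising hyper-nodes and outside nodes after $\theta$ are symmetric. This proves statement 1. ∎

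### C. Iterative Scheduling

The DP needs normal chains, and segmentation needs an exact scheduler. Algorithm 1 alternates the two from the innermost sub-graphs outward.

**Algorithm 1: Junction-based Scheduling**

```
Require: an instance and a proper hierarchy
Ensure:  an optimal schedule
for each member U, children before parents, do
    segment U by Theorem IV.2, answering the queries
        directly           if U has type (a)
        by Theorem IV.1    if U has type (b)
    replace U by its normal chain
end for
expand the final chain recursively and return it
```

**Theorem IV.3.** Given an instance with a proper hierarchy, Algorithm 1 finds an optimal schedule in $N^3\,\mathrm{poly}(n)$ time. If every member has at most $k$ junctions, the time is also at most $4^k\,\mathrm{poly}(n)$. Both bounds hold for every hierarchy of isolated sub-graphs of a computation graph.

In other words, once sub-graphs are isolated, their number, lengths and footprints affect only the polynomial factor.

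**Proof.** A replacement keeps the other members modules and preserves the order among the remaining junctions. When $U$ is processed, its children are normal chains. If $U$ has type (a), it is a single chain, and both queries are immediate.

If $U$ has type (b), it is a branched instance. For states $A\subseteq A'$, the set $A'\setminus A$ is also a branched instance. Its start value is $\Delta(A)$, and its tensors are those freed between $A$ and $A'$, with $A$ deleted from their consumer sets. Its branches are contiguous pieces of normal chains, hence normal. Any junction between two of these pieces lies in $A'\setminus A$.

The map $K\mapsto K\cup(A\cap J_U)$ embeds the junction states of this instance into those of $U$. Theorem IV.1 therefore answers (Q1) within the stated bounds. For (Q2), enumerate the junction states. For each, take all of every closed branch, none of every unopened branch, and the cheapest prefix of every active branch.

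There are $O(n)$ members, each needing $O(n)$ queries. By Theorem IV.2, no replacement increases the optimum and no expansion increases the peak. The final chain has only one schedule, so its expansion is optimal. The last statement follows from the remark after Definition 4. ∎

## V. Complexity Results

### A. Tractable Families

Call an operator *regular* if it reads one tensor, is the only consumer of that tensor, and writes one tensor.

An *HRNet-style network* has $w$ branches, each a sequence of isolated blocks of bounded size, interrupted by exchange units. A unit joins each of the $w$ branch outputs to each of $w$ addition operators by a linear path. The additions feed the continuing branches.

A partial order has *modular width* at most $k$ if it can be built from single nodes by repeated substitution into orders with at most $k$ elements.

**Corollary V.1.** An optimal schedule can be found in time:

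1. $(N_f^3+8^d)\,\mathrm{poly}(n)$, given a sequence of fusions of isolated sub-graphs, each with at most $d$ current nodes, that leaves a graph with $N_f$ states;
2. $4^k\,\mathrm{poly}(n)$, if at most $k$ operators are not regular;
3. $2^{O(w^2)}\,\mathrm{poly}(n)$, for an HRNet-style network of any depth;
4. $16^k\,\mathrm{poly}(n)$, for minimizing the largest prefix sum of node costs under a partial order with a given decomposition of modular width $k$.

Case 1 covers the iterative fusion algorithm of [1] with its footprint test removed.

**Proof.** We apply Theorem IV.3 in each case.

1. Use the fused sub-graphs as the hierarchy. Then $N\le\max(N_f,2^d)$.
2. Each regular operator is an isolated sub-graph by itself. At most $k$ operators remain as junctions of $V$.
3. Use the blocks, and the paths without their first operators. Each unit retains at most $w^2+w$ junctions, all of which precede all junctions two units later. A nonempty junction state is determined by the last unit it meets and by its intersection with that unit and the previous one. Hence $N=O(n\,4^{w^2+w})$.
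4. Use an instance with no tensors and $a_v=\max(0,c_v)$. Put a zero-cost junction immediately before and after each substituted part. This preserves the optimum and gives a proper hierarchy with at most $2k$ junctions per member. ∎

### B. Limit on Graph Scale Reduction

One might hope to obtain such bounds by better preprocessing, which would shrink every graph to roughly its fully fused size. The next theorem rules this out under a standard assumption.

**Theorem V.2.** Consider inputs consisting of a computation graph of size $n$, a budget $M$, and disjoint linear isolated sub-graphs whose fusion leaves $k$ nodes. The question is whether some schedule has peak at most $M$. Fix $C>0$ and $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps such inputs to equivalent instances, of any fixed problem, with $O(k^Cn^{1-\varepsilon})$ bits. This holds even for single-output operators and inputs of $O(n\log n)$ bits.

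**Proof.** We use the following consequence of the complementary witness lemma of Dell and van Melkebeek [17]. Let $\mathcal L$ be NP-hard and let $T(s)$ be polynomially bounded. Suppose a polynomial-time algorithm maps any $T(s)$ strings of length at most $s$ to a string of $O(T(s)\log T(s))$ bits, which lies in a fixed language exactly when some input string lies in $\mathcal L$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

*Changes and limits.* We first describe each node by a *change* and a *limit* $\theta_v$. The *level* is the sum of the changes executed so far, and $v$ may start only at level at most $\theta_v$. The nodes are partitioned into $g$ chains. Every other precedence edge goes from the end of one chain to the start of another.

Such a system can be realized as a computation graph. Let $\Lambda$ be the sum of the absolute changes, and give limit $\Lambda$ to nodes that have none. Give each chain a graph input of size $\Lambda$. Node $v$ reads the previous tensor of its chain and writes one of size $S_v\in[0,2\Lambda]$, equal to $\Lambda$ plus the changes of that chain through $v$. The last tensor of each chain is a graph output, and is read by the nodes that the chain must directly precede.

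The transient footprint is then $g\Lambda$ plus the level. With $\Theta=\max_v\theta_v$, set

$$ES_v=2\Lambda-S_v+\Theta-\theta_v\ge0,\qquad M=(g+2)\Lambda+\Theta.$$

A step fits in $M$ exactly when it respects its limit. Each chain without its first node is empty or isolated, so $k\le2g$.

*Construction.* Take $T=2^r$ graphs $G_0,\dots,G_{T-1}$ on the same $q$ vertices, and a clique size $2\le\kappa\le q$. Put

$$Q=\tbinom{\kappa}{2},\quad \eta=\tbinom q2T,\quad \omega=3\eta,\quad H=(q+1)\omega,\quad R=3HT.$$

For a vertex pair $e$, let $f_e(-1)=0$ and $f_e(j)=-j-\mathbf 1[e\in E(G_j)]$ for $0\le j<T$. This sequence is nonincreasing.

Table II gives the nodes. Each pair $e$ has a chain $e_0,\dots,e_{T-1}$, and every other node is a chain by itself. The pair chains together always contribute between $-\eta$ and $0$ to the level.

**Table II. Nodes of the composed instance.**

| Node | Predecessors | Change | Limit |
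|---|---|---|---|
| $x_\beta$, $0\le\beta<r$ | none | $2^\beta(H+Q)$ | none |
| $y_\beta$ | $x_\beta$ | $-2^\beta Q$ | $2HT$ |
| vertex $u$ | none | $\omega$ | none |
| $z_1$ | none | $R$ | none |
| $e_j$ | $e_{j-1}$; for $j=0$, $z_1$ and both ends of $e$ | $f_e(j)-f_e(j-1)$ | $R+H(T-1-j)+q\omega$ |
| $z_2$ | $z_1$, all $x_\beta$ | $H$ | $R+H(T-1)+\kappa\omega+\eta$ |
| $z_3$ | $z_2$, all vertices | $-(R+HT+q\omega)$ | $R+HT+q\omega-Q$ |

We show that all limits can be respected exactly when some $G_\lambda$ has a $\kappa$-clique.

*A clique gives a schedule.* Let $S$ be a $\kappa$-clique of $G_\lambda$, and put $\mu=T-1-\lambda$. Run $x_\beta,y_\beta$ for the one-bits of $\mu$, then $S$, then $z_1$. The level is now $R+H\mu+\kappa\omega$.

Run $e_0,\dots,e_\lambda$ for each pair in $S$, which lowers the level by $Q(\lambda+1)$. Run the remaining $x_\beta$, reaching $R+H(T-1)+\kappa\omega-Q$. Then run $z_2$, the remaining vertices, and $z_3$. All limits hold, and the level is $-Q$. The remaining nodes have nonpositive changes and positive limits, so the schedule can be completed.

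*A schedule gives a clique.* Between $z_1$ and $z_3$ the level is at least $R-\eta>2HT$, so no $y_\beta$ runs there. Let $\mu$ be the sum of $2^\beta$ over the $y_\beta$ that run before $z_1$, and put $\lambda=T-1-\mu$. From the start of $z_2$ to the start of $z_3$, the nodes $x_\beta,y_\beta$ contribute exactly $H(T-1)+Q\lambda$.

Let $S$ be the set of vertices run before $z_2$. The limit of $z_2$ gives $(|S|-\kappa)\omega\le2\eta$, so $|S|\le\kappa$.

Between $z_1$ and $z_2$ the level is at least $R+H\mu-\eta$. Since $H>q\omega+\eta$, no $e_j$ with $j>\lambda$ runs there. Between $z_2$ and $z_3$ the level is at least $R+HT-\eta$, so no $e_j$ runs there at all.

Thus, when $z_3$ starts, only pairs within $S$ have advanced, and none beyond $e_\lambda$. The level is at least

$$R+HT+q\omega+Q\lambda-\tbinom{|S|}{2}\lambda-|E(G_\lambda[S])|\ \ge\ R+HT+q\omega-|E(G_\lambda[S])|.$$

The limit of $z_3$ forces $|E(G_\lambda[S])|\ge Q$. Hence $S$ is a $\kappa$-clique of $G_\lambda$.

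*Size.* Clique instances of length at most $s$ can be padded with universal and isolated vertices so that $\kappa=s$ and $q=2s$. Let $T$ be the least power of two that is at least $s^{(2C+2)/\varepsilon}$. Then $k=O(s^2)$ and $n=O(s^2T)$. The graph has $O(n)$ edges, and all numbers are polynomial in $n$. The assumed algorithm would output $O(s^{2C+2}T^{1-\varepsilon})=O(T)$ bits, so the cited lemma applies. ∎

### C. Ablation of the Isolation Conditions

By Theorem IV.3, a graph made of two junctions and any number of small or linear isolated sub-graphs can be scheduled in polynomial time. Each condition of Definition 3 is needed for this.

**Theorem V.3.** Drop any one of (I1), (I2) and (I3). Scheduling is then NP-hard for graphs made of two junctions and disjoint, mutually nonadjacent sub-graphs satisfying the other two conditions. Each sub-graph can be taken to be linear or to have three operators.

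**Proof.** *Without (I3).* Jin et al. [4, Theorem 9.2] prove strong NP-hardness, with zero extra sizes, for graphs consisting of a source, a sink and internally disjoint paths between them. The path interiors satisfy (I1) and (I2).

For the other cases we reduce from Partition, with positive weights $w_i$ of total $2B$. For large $M$, setting $ES_v=M-\theta_v-c_v$ imposes a limit $\theta_v$ on the transient footprint before $v$. Operators without a stated limit have $ES_v=0$.

Junction $z_1$ reads an empty graph input and sends a tensor of size $7B$ to junction $z_2$, which writes an empty graph output. Sub-graph $i$ contains an operator $y_i$ with limit $6B$, which therefore cannot run between $z_1$ and $z_2$. Let $P$ be the total weight of the items whose $y_i$ runs before $z_1$.

*Without (I2).* Operator $x_i$ reads a private empty graph input and writes a tensor of size $2w_i$, read by $y_i$ and $x'_i$. Operator $y_i$ writes a graph output of size $w_i$. Operator $x'_i$ sends an empty tensor to $z_2$. Give $z_1$ limit $B$ and $z_2$ limit $10B$.

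The footprint before $z_1$ is at least $P$. The footprint before $z_2$ is $7B+P+2(2B-P)=11B-P$. Hence $P=B$. Conversely, given items of total weight $B$, complete their sub-graphs and run $z_1$. Then run the other $x_i,x'_i$, then $z_2$, then the other $y_i$.

*Without (I1).* Operator $y_i$ reads a private graph input of size $w_i$ and sends a tensor of size $2w_i$ to $x_i$. Operator $x_i$ also reads a private empty tensor written by $z_1$, and writes an empty graph output. Here $z_1$ has several outputs. Give $z_1$ limit $3B$ and $z_2$ limit $8B$.

The footprint before $z_1$ is $2B+P$, and the footprint before $z_2$ is at least $9B-P$. Again $P=B$. Conversely, run the $y_i$ of a set of weight $B$, then $z_1$, their $x_i$, then $z_2$, and finally the other sub-graphs. ∎

## VI. Related Work

**Memory-aware scheduling.** SERENITY [2] applies DP to execution states, and HMCOS [3] adds a hierarchy. Zhong et al. [1] introduce the isolated sub-graph fusion studied here. Fradet et al. [8] combine peak-preserving transformations with branch and bound. Fomin et al. [9] give optimality certificates, and an exact algorithm for bounded treewidth whose cost depends on the numeric budget.

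**Structured graphs.** Polynomial algorithms are known for trees and series-parallel graphs without shared tensors [6], [7], [19], and for cumulative cost under series-parallel or convex bipartite orders [10]–[12]. The closest work is that of Jin et al. [4]. They prove the linearization principle behind Theorem IV.2, and schedule series-parallel computation graphs of out-degree $d$ in $2^{O(d\log d)}\,\mathrm{poly}(n)$ time. Theorem IV.1 supplies a way to interleave the linearized paths around an arbitrary junction order. Combining modular decomposition with DP goes back to Sidney and Steiner [13], whose exponent grows with the width of the pieces.

**Proof techniques.** The exchange moves in Theorem IV.1 are those behind Johnson's rule [14]. Splitting a schedule at an extreme job and recursing on the smaller jobs follows the pattern of Lawler [15] and Baptiste [16] for other objectives. Here the endpoints of a sub-problem are junction states, and the due sets determine its memory offset. Theorem V.2 uses cross-composition [18] and the classical way of encoding Clique by vertex and edge jobs [20].

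## VII. Conclusion

Isolated sub-graphs need not be safely fusible to be cheap. An optimal schedule can be found in time cubic in the state count of the fully fused graphs, times a fixed polynomial in the graph size. Under standard assumptions, preprocessing cannot shrink the graph itself to a size polynomial in the fused one, and no isolation condition can be dropped. It remains open whether the exponent three can be lowered to one, and whether the DP is competitive with integer programming on present-day networks.
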